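# Polynomial-Time Asymptotically Optimal Changepoint Detection in Arbitrarily Dependent Gaussian Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change may appear in an unknown subset of at most $K$ out of $N$ data streams. Mixture procedures detect it with asymptotically minimal delay, but for mutually dependent streams they enumerate the subsets. We show that enumeration is unnecessary for signals in Gaussian noise with an arbitrary known covariance across streams and over time. For every $\delta>0$ we construct a polynomial-time procedure that is first-order asymptotically optimal, on average over a product prior on the subset and uniformly in the signal amplitudes, whenever the false alarm probability $\alpha$ satisfies $K^{1+\delta}\log N=o(|\log\alpha|)$. Apart from the factor $K^\delta$, this condition cannot be weakened in general, even with unlimited computation. The proof rests on a local-to-global principle for matrix-valued functions of independent variables. It also gives polynomial-time sparse regression with an arbitrary design and a random support from $O(K^{1+\delta}\log N)$ observations.

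## 1 Introduction

Sensors in a large monitoring system rarely have independent noises. Radar channels share clutter, neighboring pixels share a background, and regional health records share seasonal effects. At the same time, an anomaly usually touches few sensors, and neither their identity nor the size of the effect is known.

For independent streams, efficient detection procedures are well developed. Mei [20] summed local CUSUM statistics. Xie and Siegmund [23] and Fellouris and Sokolov [8] studied mixtures over the affected subset, and Chan [3] obtained optimality results as the number of streams grows. Thresholding schemes appear in [6, 19], and [12] is a recent survey. For correlated data, Zou and Qiu [24] proposed control charts based on the Lasso. Hall and Jin [11] found fixed-sample detection boundaries under decay assumptions on the correlations. Non-stationary changes are treated in [15, 18].

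Tartakovsky and Spivak [22], extending [21], developed an asymptotic theory that permits both non-stationarity and dependence between streams. Their procedure mixes Shiryaev–Roberts statistics over subsets and parameters. They show that a product prior on the subset makes the mixture computable in polynomial time when the streams are independent. They identify computation for dependent streams as a difficulty, and they list a growing number of streams among the open problems.

These two questions belong together. Enumerating subsets takes about $N^K$ operations. Ignoring sparsity is cheap, but then optimality requires $|\log\alpha|$ to be at least of order $N$, whereas the statistical cost of not knowing the subset is only about $K\log N$.

In the present paper, we close this gap up to a factor $K^\delta$ for Gaussian models and product priors. No sparsity, decay or conditioning assumption is placed on the covariance. The procedure stops when a vector of innovations is far from a polytope with polynomially many facets. The main work is to show that a suitable polytope always exists and can be constructed.

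The closest results we know concern sparse regression. Kelner, Koehler, Meka and Rohatgi [16] proposed replacing ill-conditioned covariates by a larger *dictionary* in which sparse combinations have small coefficients, and we use that idea. Chandrasekaran, Meka and Stavropoulos [4] discovered that a random support makes arbitrary designs tractable. Their sample size is polynomial in $K$, $\log N$ and the inverse accuracy, for condition numbers up to $2^{\mathrm{poly}(N)}$. Our Theorem 1 brings the exponent of $K$ arbitrarily close to the optimal value one and does not involve the condition number.

The paper is organized as follows. Section 2 describes the procedure and establishes its optimality, using a theorem on dictionaries that is proved in Section 3. Section 4 gives examples, Section 5 treats regression, and Section 6 contains remarks and open problems.

## 2 Asymptotic Theory for Dependent Gaussian Streams

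### 2.1 The Model and Basic Notation

There are $N\ge2$ streams, with observations
$$
X_n(i)=\theta_i\,S_{\nu,n}(i)\,\mathbb 1_{\{n>\nu,\ i\in B\}}+\xi_n(i),\qquad n\ge1,\quad 1\le i\le N. \tag{1}
$$
The signal shapes $S_{k,n}(i)$ are known. The change point $\nu$, the subset $B$ and the amplitudes $\theta\in\Theta_B\subseteq\mathbb R^B$ are unknown. The noise is any centered Gaussian array whose finite-dimensional covariance matrices are known and nonsingular. We write $\mathsf P_{k,B,\theta}$ for the law with $\nu=k$, $\mathsf P_\infty$ for the law without a change, and $\mathscr F_k$ for the history up to time $k$.

Let $Y_1,Y_2,\ldots\in\mathbb R^N$ be the standardized innovations, obtained by applying the inverse Cholesky factor of the noise covariance to the data. Put $Z_{k,n}=(Y_{k+1},\dots,Y_{k+n})$. This vector is standard normal under $\mathsf P_\infty$. Since the whitening is linear and causal, under $\mathsf P_{k,B,\theta}$ it is independent of $\mathscr F_k$ and
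$$
Z_{k,n}\sim\mathcal N\Big(\sum_{i\in B}\theta_i a_i(k,n),\ \mathrm{Id}\Big), \tag{2}
$$
where $a_i(k,n)$ is the whitened signal of stream $i$. The Kullback–Leibler information in this window is
$$
I_{B,\theta}(k,n)=\tfrac12\Big|\sum_{i\in B}\theta_i a_i(k,n)\Big|^2 .
$$

Throughout, $\preceq$ is the positive semidefinite order, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Running time counts elementary operations on real numbers and random draws.

### 2.2 Optimality Criterion

Let $\pi$ be the prior distribution of $\nu$ on $\{0,1,\dots\}$, with mean $\bar\nu<\infty$. As in [22], define
$$
\mathbb C_\pi(\alpha)=\Big\{T:\ \sum_k\pi_k\mathsf P_\infty(T\le k)\le\alpha\Big\},\qquad
\mathsf{EDD}_{k,B,\theta}(T)=\mathsf E_{k,B,\theta}[T-k\mid T>k].
$$
For a prior $\mathbf p=\{p_B\}$ on nonempty subsets and $T\in\mathbb C_\pi(\alpha)$, put
$$
\mathcal R_k(T)=\sum_B p_B\sup_{\theta\in\Theta_B}
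\frac{\mathsf{EDD}_{k,B,\theta}(T)}{\inf_{T'\in\mathbb C_\pi(\alpha)}\mathsf{EDD}_{k,B,\theta}(T')}. \tag{3}
$$
The competitor $T'$ may depend on $B$ and $\theta$ and has no computational restriction. Every ratio in (3) is at least one, and our goal is $\mathcal R_k(T)\to1$ as $\alpha\to0$. This implies first-order optimality for all amplitudes, outside a family of subsets whose prior probability vanishes.

For $q\in[0,1]^N$, let $B_q$ contain each $i$ independently with probability $q_i$. A family of subsets is *increasing* if it is closed under taking supersets. We assume the following.

**Condition P.** A vector $q$ with $\sum_iq_i=K\ge1$ is given such that $\mathbf p(\mathcal A)\le4K\,\mathsf P(B_q\in\mathcal A)$ for every increasing family $\mathcal A$.

This holds for the law of $B_q$ conditioned to be nonempty, since $\mathsf P(B_q\neq\emptyset)\ge1-e^{-1}$. It also holds for the priors that [22] uses for independent streams.

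**Lemma 1.** *Let $p_1,\dots,p_N>0$, and let $p_B\propto\prod_{i\in B}p_i$ on $\{1\le|B|\le K\}$ or on $\{|B|=K\}$. Then Condition P holds.*

*Proof.* If $K=N$, take $q_i=1$. Otherwise, for $1\le l\le K$, choose $x_l>0$ so that the numbers $q_i^{(l)}=x_lp_i/(1+x_lp_i)$ sum to $l$. These numbers increase with $l$. Given that the size is $l$, the prior coincides with the conditional law of $B_{q^{(l)}}$.

A sum of independent Bernoulli variables with integer mean has a mode at that mean [7]. By Markov's inequality, $|B_{q^{(l)}}|<2l$ with probability at least $1/2$. Hence $\mathsf P(|B_{q^{(l)}}|=l)\ge1/(4l)$. For increasing $\mathcal A$,
$$
\mathbf p(\mathcal A\mid |B|=l)\le4l\,\mathsf P(B_{q^{(l)}}\in\mathcal A)\le4K\,\mathsf P(B_{q^{(K)}}\in\mathcal A).
$$
Averaging over $l$ completes the proof. ∎

### 2.3 The Detection Procedure

#### 2.3.1 Dictionaries

Let $a_1,\dots,a_N$ be vectors in a Euclidean space, and let $\Pi_B$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in B\}$. A *dictionary* is a finite set $\mathcal D$ of unit vectors in $\operatorname{span}\{a_1,\dots,a_N\}$ that contains an orthonormal basis of this span. For $0<\eta\le1/4$, define the *cost* of $B$ by
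$$
r(B)=\min\Big\{\sum_{d\in\mathcal D}c_d:\ c_d\ge0,\quad \Pi_B\preceq\eta\,\mathrm{Id}+\sum_{d\in\mathcal D}c_d\,dd^\top\Big\}. \tag{4}
$$
The cost increases with $B$ and never exceeds $N$.

**Theorem 1.** *For every $\delta\in(0,1]$ and $\rho\ge1$ there are a constant $C=C(\delta,\rho)$ and a randomized algorithm with the following property. Given arbitrary vectors $a_1,\dots,a_N$, a number $\eta\in(0,1/4]$ and the vector $q$ of Condition P, it returns a dictionary with $|\mathcal D|\le N^C$ such that*
$$
\big(\mathsf E\,r(B)^\rho\big)^{1/\rho}\le C\eta^{-10}K^{1+\delta}. \tag{5}
$$
*The expectation is over the algorithm and an independent $B\sim\mathbf p$. The running time is polynomial in $N$, $1/\eta$ and the dimension of the vectors.*

The right side of (5) depends neither on $N$ nor on the vectors. The proof is given in Section 3.

#### 2.3.2 The Stopping Rule

For each window $(k,n)$, apply Theorem 1 to the vectors $a_i(k,n)$. Denote the dictionary by $\mathcal D_{k,n}$ and the cost by $r_{k,n}(B)$. With $C$ as in Theorem 1, put $\tau=\sqrt{2\log(4N^C)}$ and
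$$
\mathcal Q_{k,n}=\{y:\ |\langle d,y\rangle|\le\tau\ \text{ for all }d\in\mathcal D_{k,n}\},\qquad
G_{k,n}=\operatorname{dist}(Z_{k,n},\mathcal Q_{k,n}).
$$
Let $\widehat G_{k,n}\in[G_{k,n}-1,G_{k,n}]$ be a computed approximation. For $A\ge1$, define
$$
T_A=\inf\{k+n:\ k\ge0,\ n\ge1,\ \widehat G_{k,n}\ge h_n\},\qquad h_n=\sqrt{2\log\big(An(n+1)\big)}. \tag{6}
$$

Only the component of $Z_{k,n}$ in the span of the $a_i(k,n)$ affects $G_{k,n}$. If its norm exceeds $\tau\sqrt N+h_n+1$, the alarm condition certainly holds. Otherwise we have a bounded convex quadratic program with polynomially many constraints, which can be solved to the required accuracy in polynomial time [10]. There are $t$ windows ending at time $t$. Thus the work at time $t$, including the construction of dictionaries, is polynomial in $N$, $t$, $1/\eta$ and $\log A$, with an exponent that does not depend on $K$.

The operating characteristics of $T_A$ are always computed for fixed dictionaries.

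### 2.4 Asymptotic Optimality

#### 2.4.1 Basic Conditions

Write $b=|\log\alpha|$. The model, $N$, $K$ and both priors may depend on $\alpha$. Fix $k\ge0$, $\kappa>0$ and $0<I_-\le I_+<\infty$.

**C1.** There are numbers $I_{B,\theta}\in[I_-,I_+]$ such that $I_{B,\theta}(k,n)/n^\kappa\to I_{B,\theta}$ as $n\to\infty$, uniformly in $\alpha$, $B$ and $\theta\in\Theta_B$.

**C2.** As $\alpha\to0$, $\log(1+\bar\nu)=o(b)$, and $|\log\mathsf P(\nu\ge xb^{1/\kappa})|=o(b)$ for every fixed $x>0$.

Condition C1 corresponds to the rate function $\psi(n)=n^\kappa$ of [22]. Condition C2 holds, for example, for a fixed prior with a power tail and finite mean, and for the geometric prior with parameter $b^{-1/\kappa}$.

#### 2.4.2 Heuristic Argument

For independent streams, the vectors $a_i$ are orthogonal. Their normalizations form a dictionary with $r(B)\le|B|$, and $G_{k,n}^2$ is a sum of squared soft-thresholded local statistics, in the spirit of [19].

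Under dependence, several $a_i$ may nearly cancel. What remains can be almost orthogonal to each of them, so local statistics miss it. We therefore embed $B$ in a random background of somewhat more than $K$ streams, and average the resulting projection over the background. The dictionary records the effect on this average of each group of at most $j$ streams, where $j$ is a constant. Section 3 shows that these small groups control the whole of $B$.

#### 2.4.3 Lower Bounds for the Expected Detection Delay

Part (a) below is the usual information bound, in a form that is uniform in $N$. Part (b) uses the classical second-moment method to show when the goal $\mathcal R_k\to1$ is out of reach.

**Theorem 2.** *(a) Under C1 and C2, uniformly in $B$ and $\theta\in\Theta_B$,*
$$
\inf_{T\in\mathbb C_\pi(\alpha)}\mathsf{EDD}_{k,B,\theta}(T)\ge(b/I_{B,\theta})^{1/\kappa}(1+o(1)).
$$
*(b) Let $S\equiv1$, let the $\xi_n$ be i.i.d. $\mathcal N(0,\Sigma)$, and let $\Theta_B=\{\theta:\frac12\theta^\top\Sigma^{-1}\theta=1\}$, where $\theta$ is extended by zero outside $B$. Let $\mathbf p$ be uniform on subsets of size $K$, and assume C2 with $\kappa=1$. Suppose that either*

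- *$b=o(K)$, with $\Sigma$ arbitrary, or*
- *$b=o(K\log N)$, $K\le N^{1/3}$ and $\Sigma=\mathrm{Id}$.*

*Then $\inf_{T\in\mathbb C_\pi(\alpha)}\mathcal R_k(T)\to\infty$.*

*Proof.* For $T\in\mathbb C_\pi(\alpha)$ and $n=O(b^{1/\kappa})$, Condition C2 gives
$$
\mathsf P_\infty(T\le k+n)\le\frac{\alpha}{\mathsf P(\nu\ge k+n)}=e^{-b+o(b)}. \tag{7}
$$
Also, $\mathsf{EDD}_{k,B,\theta}(T)\ge n\,\mathsf P_{k,B,\theta}(T>k+n)$.

(a) Fix $\zeta\in(0,1)$ and take $n=\lfloor((1-\zeta)b/I_{B,\theta})^{1/\kappa}\rfloor$. Under $\mathsf P_{k,B,\theta}$, the log-likelihood ratio $\lambda$ at time $k+n$ is normal with mean $(1-\zeta+o(1))b$ and variance twice its mean. Changing the measure and using (7),
$$
\mathsf P_{k,B,\theta}(T\le k+n)\le e^{(1-\zeta/2)b}\,\mathsf P_\infty(T\le k+n)+\mathsf P_{k,B,\theta}\big(\lambda>(1-\zeta/2)b\big)\to0
$$
uniformly. Now let $\zeta\to0$.

(b) Fix $x>0$ and take $n=\lfloor xb\rfloor$. In the first case, fix $B$ and an orthonormal basis $f_1,\dots,f_K$ of $\Sigma^{-1/2}\mathbb R^B$. Let $\Sigma^{-1/2}\theta=\sqrt{2/K}\sum_l\pm f_l$ with independent fair signs. The averaged likelihood ratio $\bar L$ at time $k+n$ satisfies
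$$
\mathsf E_\infty\bar L^2=\cosh^K(2n/K)\le e^{2n^2/K}=e^{o(b)}.
$$
In the second case, take $\theta_i=\sqrt{2/K}$ on $B$ and average over $B$. Let $B'$ be an independent copy of $B$. Hoeffding's comparison of sampling with and without replacement [14] gives
$$
\mathsf E_\infty\bar L^2=\mathsf E\,e^{2n|B\cap B'|/K}\le\Big(1+\frac KNe^{2n/K}\Big)^K=O(1).
$$
In both cases, (7) and the Cauchy–Schwarz inequality show that the averaged probability of $\{T\le k+n\}$ tends to zero. Therefore
$$
\sum_Bp_B\sup_\theta\mathsf{EDD}_{k,B,\theta}(T)\ge xb(1+o(1)).
$$
The denominators in (3) are at most $b(1+o(1))$, as the scalar Shiryaev–Roberts rule tuned to $(B,\theta)$ with threshold $(1+\bar\nu)/\alpha$ shows [22]. Since $x$ is arbitrary, the claim follows. ∎

#### 2.4.4 Probability of False Alarm

**Lemma 2.** *For every realization of the dictionaries, $\mathsf P_\infty(T_A\le t)\le t/A$. Hence $T_A\in\mathbb C_\pi(\alpha)$ for $A=(1+\bar\nu)/\alpha$.*

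*Proof.* By a union bound, $\mathcal Q_{k,n}$ has standard Gaussian measure at least $1-2N^Ce^{-\tau^2/2}=1/2$. The Gaussian isoperimetric inequality [1] then gives $\mathsf P_\infty(G_{k,n}\ge h)\le e^{-h^2/2}$ for $h>0$. Thus
$$
\mathsf P_\infty(T_A\le t)\le\sum_{k<t}\sum_{n\ge1}\frac1{An(n+1)}=\frac tA.\qquad\blacksquare
$$

#### 2.4.5 Operating Characteristics and Optimality

Let $\|v\|_{\mathcal D}$ be the least value of $\sum_d|x_d|$ over representations $v=\sum_{d\in\mathcal D}x_dd$. Let $\Phi$ be the standard normal distribution function.

**Lemma 3.** *(a) For every unit vector $v$ in the range of $\Pi_B$, there is $v'$ with $|v-v'|\le\sqrt\eta$ and $\|v'\|_{\mathcal D}\le\sqrt{r(B)}$.*

*(b) For all $k\ge0$, $n\ge1$, $B$ and $\theta$,*
$$
\mathsf P_{k,B,\theta}(T_A>k+n\mid\mathscr F_k)\le
\Phi\Big(h_n+1+2\tau\sqrt{r_{k,n}(B)}-\sqrt{2(1-\eta)I_{B,\theta}(k,n)}\Big). \tag{8}
$$

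*Proof.* (a) Take minimizing coefficients in (4). Let $U$ be the matrix whose columns are those of $\sqrt\eta\,\mathrm{Id}$ together with the vectors $\sqrt{c_d}\,d$. Then $vv^\top\preceq UU^\top$, so $x=U^\top(UU^\top)^{-1}v$ satisfies $Ux=v$ and $|x|\le1$. Put $v'=\sum_d\sqrt{c_d}\,x_dd$. The first bound is immediate, and the second follows from the Cauchy–Schwarz inequality.

(b) Let $v$ be a unit vector in the range of $\Pi_B$ along the mean in (2), and put $w=v'/|v'|$. Part (a) gives $\langle w,v\rangle\ge\sqrt{1-\eta}$ and $|v'|\ge1/2$. Hence $\langle w,y\rangle\le2\tau\sqrt{r_{k,n}(B)}$ for all $y\in\mathcal Q_{k,n}$, and
$$
G_{k,n}\ge\langle w,Z_{k,n}\rangle-2\tau\sqrt{r_{k,n}(B)}.
$$
The variable $\langle w,Z_{k,n}\rangle$ is normal and independent of $\mathscr F_k$. It has variance one and mean at least $\sqrt{2(1-\eta)I_{B,\theta}(k,n)}$. On $\{T_A>k+n\}$ we have $G_{k,n}<h_n+1$, which proves (8).

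This argument requires $\Pi_B\ne0$, and (8) is asserted only in that case. It is automatic when $I_{B,\theta}(k,n)>0$. ∎

The following theorem is the main result on detection.

**Theorem 3.** *Assume Conditions P, C1 and C2. Suppose that, for some $\delta\in(0,1]$,*
$$
\varepsilon_\alpha:=\frac{K^{1+\delta}\log N}{|\log\alpha|}\to0\qquad\text{as }\alpha\to0. \tag{9}
$$
*Fix $\rho>\max(1,1/\kappa)$, and take $\eta=\min(1/4,\varepsilon_\alpha^{1/20})$ and $A=(1+\bar\nu)/\alpha$. Then $T_A\in\mathbb C_\pi(\alpha)$, its work at time $t$ is polynomial in $N$, $t$ and $|\log\alpha|$, and*
$$
\mathsf E\,\mathcal R_k(T_A)\to1,
$$
*where the expectation is over the dictionaries.*

*Proof.* The first two assertions follow from Lemma 2 and Section 2.3.2, because $\log A\sim b$ and $1/\eta=O(b)$.

Fix $\zeta>0$. Put $n_0=(b/I_+)^{1/\kappa}$ and $n_{B,\theta}=((1+\zeta)b/I_{B,\theta})^{1/\kappa}\ge n_0$. Uniformly in $B$, $\theta$ and $n\ge n_{B,\theta}$,
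$$
(h_n+1)^2\le2I_{B,\theta}n^\kappa\Big(\frac1{1+\zeta}+o(1)\Big),\qquad
2(1-\eta)I_{B,\theta}(k,n)=2I_{B,\theta}n^\kappa(1+o(1)).
$$
So there is $c=c(\zeta,I_-)>0$ such that, for small $\alpha$ and all these $n$,
$$
\sqrt{2(1-\eta)I_{B,\theta}(k,n)}-h_n-1\ge2cn^{\kappa/2}.
$$
Summing (8) over $n\ge n_{B,\theta}$ gives
$$
\mathsf{EDD}_{k,B,\theta}(T_A)\le n_{B,\theta}+1+\sum_{n\ge n_0}\Big(e^{-c^2n^\kappa/2}+\mathbb 1_{\{4\tau^2r_{k,n}(B)>c^2n^\kappa\}}\Big). \tag{10}
$$
The last sum does not depend on $\theta$.

Since $\tau^2=O(\log N)$, Theorem 1 and Markov's inequality bound the expectation of its $n$-th indicator by
$$
\big(C'\eta^{-10}K^{1+\delta}n^{-\kappa}\log N\big)^\rho=\big(C'\varepsilon_\alpha^{1/2}\,b\,n^{-\kappa}\big)^\rho .
$$
Because $\kappa\rho>1$, the sum in (10) has expectation $o(b^{1/\kappa})$. Together with Theorem 2(a), this yields
$$
\limsup_{\alpha\to0}\mathsf E\,\mathcal R_k(T_A)\le(1+\zeta)^{1/\kappa}.
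$$
Let $\zeta\to0$ and recall that $\mathcal R_k\ge1$. ∎

## 3 Construction of the Dictionaries

In this section, $u_1,u_2,\dots$ are i.i.d. with law $w$ on a finite set $\Omega$. A matrix-valued function $F$ on $\Omega^s$ is *exchangeable* if it is invariant under permutations of its arguments. For $0\le t\le s$, put
$$
F_t=F_t(u_1,\dots,u_t)=\mathsf E[F(u_1,\dots,u_s)\mid u_1,\dots,u_t].
$$
Assumed bounds on such functions hold at every point. We write $\Delta\varphi(t)=\varphi(t+1)-\varphi(t)$.

We shall extrapolate a spectral statistic of $F_t$ from bounded $t$ to large $t$. This strategy is inspired by the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [5]. For scalar functions, control by restrictions to few coordinates goes back to Friedgut and Bourgain [9].

### 3.1 Smoothness of Matrix Moments

**Lemma 4.** *Let $F^1,\dots,F^\ell$, $\ell\ge2$, be exchangeable functions on $\Omega^s$ whose values are complex matrices with a square product. Suppose that*

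- *$\|F^c\|\le1$ for all $c$, and $\|F^1\|_2,\|F^\ell\|_2\le\sigma$;*
- *$\|F^c-E^c\|\le\omega_c$ for some constant matrices $E^c$ and numbers $\omega_c>0$, with $\omega_1=\omega_\ell=1$.*

*Let $\omega\ge\sum_c\omega_c$ and $\varphi(t)=\mathsf E\operatorname{tr}(F^1_t\cdots F^\ell_t)$. Then, for integers $g\ge1$ and $m,t\ge0$ with $t+mg\le s$,*
$$
|\Delta^m\varphi(t)|\le\sigma^2\prod_{i=0}^{m-1}\frac{(\omega+2i)^2}{2g}.
$$

*Proof.* We use induction on $m$, for all $s$ and all matrix sizes simultaneously. The case $m=0$ follows from the Cauchy–Schwarz inequality for the trace. For $m\ge1$, we express $\Delta\varphi$ through functions of the same form as $\varphi$.

Put $s'=s-g$. For $x\in\Omega^{s'}$ and $u\in\Omega$, define
$$
A^c(x)=F^c_{s'}(x),\qquad X^c(x,u)=F^c_{s'+1}(x,u)-A^c(x).
$$
Fix $x$ and regard $F^c-E^c$ as a function of the remaining $g$ variables. By exchangeability, its centered projections on the individual variables are $X^c(x,u_i)$, $s'<i\le s$. These are mutually orthogonal. Bessel's inequality, applied to the action of the matrix and of its adjoint on a fixed vector, gives
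$$
g\sum_uw(u)X^c(x,u)^*X^c(x,u)\preceq\omega_c^2\,\mathrm{Id},\qquad
g\sum_uw(u)X^c(x,u)X^c(x,u)^*\preceq\omega_c^2\,\mathrm{Id}. \tag{11}
$$
Applied to $F^c$ in the Hilbert–Schmidt norm, it gives
$$
g\sum_uw(u)\|X^c(x,u)\|_2^2\le\sigma^2,\qquad c\in\{1,\ell\}. \tag{12}
$$

Let $R^c(x)$ and $C^c(x)$ be the block row and the block column with blocks $\omega_c^{-1}\sqrt{g\,w(u)}\,X^c(x,u)$, $u\in\Omega$. Let $M^c(x)$ be block diagonal with blocks $F^c_{s'+1}(x,u)$. For $a<e$, consider the family
$$
A^1,\dots,A^{a-1},\ R^a,\ M^{a+1},\dots,M^{e-1},\ C^e,\ A^{e+1},\dots,A^\ell. \tag{13}
$$
Its members are exchangeable on $\Omega^{s'}$ and have norm at most one, by (11). Its first and last members have Hilbert–Schmidt norm at most $\sigma$, by (12). We may keep the number $\omega_c$ for $A^c$ and $M^c$, and use the number one for $R^a$ and $C^e$. Thus (13) satisfies the hypotheses with $s'$ and $\omega+2$ in place of $s$ and $\omega$. Denote its moment function by $\varphi_{ae}$.

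For $t\le s'$, write $F^c_{t+1}=F^c_t+X^c_t$ and expand the product $F^1_{t+1}\cdots F^\ell_{t+1}$. Terms with exactly one increment have mean zero. Group the terms with at least two increments by the positions $a<e$ of the first and the last increment. This gives
$$
\Delta\varphi(t)=\sum_{a<e}\mathsf E\operatorname{tr}\big(F^1_t\cdots F^{a-1}_t\,X^a_t\,F^{a+1}_{t+1}\cdots F^{e-1}_{t+1}\,X^e_t\,F^{e+1}_t\cdots F^\ell_t\big).
$$
By exchangeability,
$$
\mathsf E[F^c_{s'+1}(u_1,\dots,u_{s'},u)\mid u_1,\dots,u_t]=F^c_{t+1}(u_1,\dots,u_t,u).
$$
Consequently, the average over $u_{t+1}$ of the factors in positions $a,\dots,e$ equals
$$
\frac{\omega_a\omega_e}{g}\,R^a_tM^{a+1}_t\cdots M^{e-1}_tC^e_t .
$$
Therefore $\Delta\varphi=g^{-1}\sum_{a<e}\omega_a\omega_e\,\varphi_{ae}$ on $\{0,\dots,s'\}$.

If $t+mg\le s$, then $t+(m-1)g\le s'$, so the induction hypothesis applies to each $\Delta^{m-1}\varphi_{ae}(t)$. Since $\sum_{a<e}\omega_a\omega_e\le\omega^2/2$, the lemma follows. ∎

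### 3.2 A Local-to-Global Principle

**Lemma 5.** *Let $F$ be an exchangeable function on $\Omega^s$ with values in real symmetric matrices, with $\|F\|\le1$ and $\|F\|_2\le\sigma$. Suppose that $F_j\preceq\beta\,\mathrm{Id}$ everywhere, where $0<\beta\le1/6$, and put $m=j+1$. Then, for integers $M\ge16$ and $g,t\ge1$ with $t+mg\le s$,*
$$
\mathsf P\big(F_t\not\preceq3\beta\,\mathrm{Id}\big)\le\frac{\sigma^2\sqrt M}{\beta^2}
\left[(2t)^me^{-M\beta^2}+\Big(\frac{t(M+2m)^2}{2g}\Big)^m\right]. \tag{14}
$$

*Proof.* Define the nonnegative function
$$
\chi(x)=x^2\int_{3\beta}^1\cos^{2M}\Big(\frac{x-y}2\Big)\,dy,
$$
and put $\varphi(i)=\mathsf E\operatorname{tr}\chi(F_i)$.

For $-1\le x\le\beta$, the integrand is at most $\cos^{2M}\beta\le e^{-M\beta^2}$. By averaging, $F_i\preceq\beta\,\mathrm{Id}$ for all $i\le j$. Hence
$$
0\le\varphi(i)\le\sigma^2e^{-M\beta^2},\qquad 0\le i<m. \tag{15}
$$

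For $3\beta\le x\le1$, the range of integration contains an interval of length $M^{-1/2}$ with endpoint $x$. On that interval the integrand is at least $(1-\frac1{4M})^M\ge3/4$. Thus $\chi(x)\ge\beta^2/\sqrt M$, and
$$
\mathsf P\big(F_t\not\preceq3\beta\,\mathrm{Id}\big)\le\beta^{-2}\sqrt M\,\varphi(t). \tag{16}
$$

The binomial formula gives $\chi(x)=x^2\sum_{|l|\le M}c_le^{\mathrm ilx}$ with $\sum_l|c_l|\le1$. For fixed $l$, apply Lemma 4 with first and last factors $F$ and with $L$ middle factors
$$
(1+l^2/L^2)^{-1/2}\,(\mathrm{Id}+\mathrm ilF/L).
$$
The middle factors are contractions and are affine in $F$. We may take $\omega_c=M/L$ for each of them, so that $\omega=M+2$. As $L\to\infty$, the product of the conditional expectations tends to $F_ie^{\mathrm ilF_i}F_i$. Summing over $l$, we obtain
$$
|\Delta^m\varphi(i)|\le\sigma^2\Big(\frac{(M+2m)^2}{2g}\Big)^m,\qquad0\le i\le t. \tag{17}
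$$

Finally, Newton's formula with remainder reads
$$
\varphi(t)=\sum_{l<m}\binom tl\Delta^l\varphi(0)+\sum_{i=0}^{t-m}\binom{t-1-i}{m-1}\Delta^m\varphi(i).
$$
By (15), the first sum is at most $(2t)^m\sigma^2e^{-M\beta^2}$. The coefficients of the second sum add up to $\binom tm\le t^m$. Now (16) and (17) give (14). ∎

### 3.3 Proof of Theorem 1

We work in orthonormal coordinates on the span of the $a_i$, whose dimension is at most $N$. Constants $C$ depend only on $\delta$ and $\rho$ and may change from line to line.

Fix an integer $m=j+1$ with $\delta m/2\ge2\rho+17$. Put $\Lambda=6\cdot2^j/\eta$ and $\beta=2^j/\Lambda^2$. For a parameter $z\ge K/\eta$, set
$$
\begin{aligned}
x&=(4\rho+4)\log z, & t&=\lceil3xK\rceil,\\
M&=\big\lceil\beta^{-2}\log\big((2t)^mz^{2\rho+17}\big)\big\rceil, & g&=\big\lceil t(M+2m)^2z^{\delta/2}\big\rceil,
\end{aligned}
$$
and $s=t+mg$. Then $M\le C\eta^{-4}\log z$ and
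$$
s\le CK\eta^{-8}z^{\delta/2}\log^3z\le CK\eta^{-8}z^\delta. \tag{18}
$$
In Steps 1–4 we construct a dictionary for which
$$
\mathsf P\big(r(B)>CK\eta^{-9}z^\delta\big)\le Cz^{-2\rho}. \tag{19}
$$

**Step 1: reduction to independent draws.** Let $\Omega=\{i:q_i>0\}$ and $w(i)=q_i/K$. In a Poisson number of draws from $w$ with mean $xK$, the indices appear independently, with probabilities $1-e^{-xq_i}$.

If $q_i\le1/2$, this probability is at least $q_i$. There are at most $2K$ other indices, and each is missed with probability at most $e^{-x/2}$. The number of draws exceeds $t$ with probability at most $e^{-xK}$. Hence there is a coupling under which
$$
\mathsf P\big(B_q\not\subseteq\{u_1,\dots,u_t\}\big)\le3Ke^{-x/2}\le3z^{-2\rho-1}. \tag{20}
$$

**Step 2: the local inequality.** Let $\Pi=\Pi_{\{u_1,\dots,u_s\}}$. This is an exchangeable function with $\|\Pi\|_2^2\le s$, and its conditional expectation satisfies
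$$
\Pi_{\{u_1,\dots,u_t\}}\preceq\Pi_t. \tag{21}
$$
Its Hoeffding components [13] are
$$
D_J=D(u_J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathsf E[\Pi\mid u_{J'}],\qquad J\subseteq[s]=\{1,\dots,s\}. \tag{22}
$$
They are symmetric matrices, each $D_J$ has mean zero in every one of its variables, and $\Pi_j=\sum_{J\subseteq[j]}D_J$. Define the exchangeable functions
$$
V=\sum_{J\subseteq[s],\ |J|\le j}D_J^2,\qquad
W=V(\mathrm{Id}+V)^{-1}\,\mathbb 1_{\{\operatorname{tr}V\le2\cdot5^js\}},\qquad
F=\Lambda^{-1}\Pi-W.
$$
Since $F$ is a difference of positive semidefinite contractions, $\|F\|\le1$. Also $\|F\|_2^2\le\sigma^2:=3\cdot5^js$.

We claim that $F_j\preceq\beta\,\mathrm{Id}$. For $J\subseteq[j]$,
$$
\sum_{J'\subseteq[s]\setminus[j]}D_{J\cup J'}=\sum_{J''\subseteq J}(-1)^{|J\setminus J''|}\,\mathsf E[\Pi\mid u_{J''},u_{j+1},\dots,u_s].
$$
The right side has Hilbert–Schmidt norm at most $2^{|J|}\sqrt s$. The terms on the left are orthogonal given $u_1,\dots,u_j$. Therefore
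$$
\mathsf E[\operatorname{tr}V\mid u_1,\dots,u_j]\le\sum_{J\subseteq[j]}4^{|J|}s=5^js.
$$
So the indicator in $W$ equals one with conditional probability at least $1/2$.

By the Cauchy–Schwarz inequality, $\Pi_j^2\preceq2^j\sum_{J\subseteq[j]}D_J^2\preceq2^jV$. The map $V\mapsto V(\mathrm{Id}+V)^{-1}$ is operator monotone, and $0\preceq\Pi_j\preceq\mathrm{Id}$. Hence
$$
V(\mathrm{Id}+V)^{-1}\succeq2^{-j-1}\Pi_j^2 .
$$
Taking conditional expectations gives $W_j\succeq2^{-j-2}\Pi_j^2$. Consequently,
$$
F_j\preceq\Lambda^{-1}\Pi_j-2^{-j-2}\Pi_j^2\preceq2^j\Lambda^{-2}\,\mathrm{Id}=\beta\,\mathrm{Id},
$$
as claimed.

**Step 3: the global inequality.** Apply Lemma 5. By the choice of $M$ and $g$, each term in the brackets of (14) is at most $z^{-2\rho-17}$. By (18), the factor in front is at most
$$
CK\eta^{-14}z^\delta\sqrt{\log z}\le Cz^{16}.
$$
Since $3\beta\Lambda=\eta/2$, it follows from (20) and (21) that, with probability at least $1-Cz^{-2\rho-1}$,
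$$
\Pi_{B_q}\preceq\Pi_t\preceq\tfrac\eta2\,\mathrm{Id}+\Lambda W_t. \tag{23}
$$

Next, $W\preceq V\,\mathbb 1_{\{\operatorname{tr}V\le2\cdot5^js\}}$. Let $y$ run over tuples from $\Omega$ of length at most $j$. Conditioning on $u_1,\dots,u_t$ gives coefficients $\gamma_y\ge0$ such that
$$
W_t\preceq\sum_y\gamma_yD(y)^2,\qquad
\sum_y\gamma_y\le(s+1)^j,\qquad
\sum_y\gamma_y\|D(y)\|_2^2\le2\cdot5^js. \tag{24}
$$
The coefficients depend on $u_1,\dots,u_t$, but the list of matrices $D(y)$ does not. This list has at most $(N+1)^j$ members.

**Step 4: the algorithm.** Put $\epsilon^2=\eta/(4\Lambda(s+1)^j)$. For each tuple $y$ of length $l\le j$, estimate $\Pi_l(y)$ by averaging $L$ projections, obtained by completing $y$ independently to $s$ indices. The mean squared Hilbert–Schmidt error is at most $N/L$. Take
$$
L=\big\lceil4^j\epsilon^{-2}N(N+1)^jz^{2\rho}\big\rceil .
$$
With probability at least $1-z^{-2\rho}$, all errors are at most $2^{-j}\epsilon$. Substitution in (22) then gives symmetric matrices $\widehat D(y)$ with $\|\widehat D(y)-D(y)\|_2\le\epsilon$.

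The dictionary consists of an orthonormal basis and the normalized nonzero columns of all the $\widehat D(y)$.

Fix a realization for which these error bounds hold. Then
$$
D(y)^2\preceq2\widehat D(y)^2+2\epsilon^2\,\mathrm{Id},\qquad
\|\widehat D(y)\|_2^2\le2\|D(y)\|_2^2+2\epsilon^2 .
$$
On the event (23), the bounds (24) give
$$
\Pi_{B_q}\preceq\eta\,\mathrm{Id}+H,\qquad H=2\Lambda\sum_y\gamma_y\widehat D(y)^2,\qquad\operatorname{tr}H\le8\cdot5^j\Lambda s+\eta.
$$
Each $\widehat D(y)^2$ is the sum of the outer products of its columns. Hence $H$ is admissible in (4), and
$$
r(B_q)\le\operatorname{tr}H\le CK\eta^{-9}z^\delta.
$$
The subsets that violate this bound form an increasing family. Condition P and the inequality $4K\le z$ now give (19).

**Step 5: moments.** Take the union of the dictionaries for $z_l=2^lK/\eta$, where $0\le l\le l_*=\lceil\log_2N\rceil$. It has at most $N^C$ elements and is constructed in polynomial time.

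Enlarging a dictionary cannot increase the cost, so (19) holds for the union at every $z_l$. Write $r_l=CK\eta^{-9}z_l^\delta$. Since $r(B)\le N\le z_{l_*}$,
$$
\mathsf E\,r(B)^\rho\le r_0^\rho+C\sum_{l<l_*}r_{l+1}^\rho z_l^{-2\rho}+CN^\rho z_{l_*}^{-2\rho}\le Cr_0^\rho .
$$
Finally, $r_0\le C\eta^{-10}K^{1+\delta}$, which proves (5). ∎

## 4 Examples

### 4.1 Polynomial Signals in Noise with an Arbitrary Covariance

Let the $\xi_n$ be i.i.d. $\mathcal N(0,\Sigma)$. Let $S_{k,n}(i)$ equal $(n-k)^\gamma$ or $n^\gamma$, with $\gamma>-1/2$. Condition C1 holds with
$$
\kappa=2\gamma+1,\qquad I_{B,\theta}=\frac{\theta^\top\Sigma^{-1}\theta}{2(2\gamma+1)},
$$
where $\Theta_B$ consists of all amplitudes for which $I_{B,\theta}\in[I_-,I_+]$. The convergence is uniform over all positive definite matrices $\Sigma$ of all sizes.

Up to an isometry and a common scale factor, $a_i(k,n)$ is the $i$-th column of $\Sigma^{-1/2}$. One dictionary, built in advance, therefore serves every window. The case $\gamma=0$ is the classical shift in the mean. The case $\gamma=1.1$ is the signal simulated in [22], now with arbitrarily correlated streams.

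### 4.2 Vector Autoregressive Noise

Let $S\equiv1$ and $\xi_n=\sum_{l=1}^pA_l\xi_{n-l}+e_n$, with fixed order $p$, zero initial values and i.i.d. $e_n\sim\mathcal N(0,\Sigma)$. The matrices $A_l$ may couple all the streams. Then
$$
I_{B,\theta}(k,n)=\frac12\sum_{t=1}^n\Big|\Sigma^{-1/2}\Big(\mathrm{Id}-\sum_{l\le\min(p,t-1)}A_l\Big)\theta\Big|^2.
$$
The terms are constant for $t>p$. Condition C1 holds with $\kappa=1$ on parameter sets where the first $p$ terms are uniformly bounded and the constant increment lies in $[I_-,I_+]$.

## 5 Application to Sparse Regression

**Corollary 1.** *Fix $\delta\in(0,1]$ and $\eta\in(0,1/4]$. Let $X$ be any $n\times N$ matrix, and let $B\sim\mathbf p$, where $\mathbf p$ satisfies Condition P. Observe $y=X\theta+\xi$, where $\theta$ is supported on $B$, may depend on $X$ and $B$ in any way, and satisfies $|X\theta|^2\le n$. The noise $\xi$ is independent standard normal. There is a randomized estimator $\widehat\theta$, computable in time polynomial in $n$, $N$ and $1/\eta$, such that*
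$$
n^{-1}|X\widehat\theta-X\theta|^2\le2\eta
$$
*with probability at least $0.99$ whenever $n\ge C(\delta)\,\eta^{-12}K^{1+\delta}\log N$.*

*Proof.* Apply Theorem 1 with $\rho=1$ to the columns of $X$, and put $\tau=\sqrt{2\log(400|\mathcal D|)}$. Let $\widehat\mu$ minimize
$$
\tfrac12|y-\mu|^2+\tau\|\mu\|_{\mathcal D}
$$
over the column space of $X$, to within an additive error of one. This is a Lasso problem of polynomial size. Choose $\widehat\theta$ with $X\widehat\theta=\widehat\mu$.

With probability at least $0.995$, $|\langle d,\xi\rangle|\le\tau$ for all $d\in\mathcal D$. On this event, comparing objective values gives, for every $\mu'$ in the column space,
$$
|\widehat\mu-X\theta|^2\le|\mu'-X\theta|^2+4\tau\|\mu'\|_{\mathcal D}+2 .
$$
By Lemma 3(a), the right side can be made at most $\eta n+4\tau\sqrt{nr(B)}+2$. By (5), $r(B)\le200C\eta^{-10}K^{1+\delta}$ with probability at least $0.995$. The claim follows. ∎

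## 6 Concluding Remarks and Future Challenges

### 6.1 Remarks

1. Theorems 2(b) and 3 show that, under criterion (3), the joint requirements of arbitrary Gaussian dependence and polynomial time cost at most a factor $K^\delta$ beyond the level $K\log N$ that independent streams already require.

2. The exponent in the running time is large and grows as $\delta\to0$. The results establish tractability in principle. We make no claim about performance at moderate sample sizes.

### 6.2 Future Challenges

1. Theorem 3 is uniform in the amplitudes but averages over the subset. It does not assert optimality for every subset. For related regression models with worst-case supports, there is evidence that efficient algorithms need about $K^2$ observations [2, 17], so the averaging may be essential.

2. We do not know whether $K^\delta$ can be replaced by a power of $\log N$ in polynomial time.

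3. The procedure uses the covariance and the linear structure of (1). Unknown covariances, and changes in the dependence itself, remain open.
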